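\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}

\title{\textbf{Trajectory tracking for nonholonomic mobile robots under any locally bounded reference input: a counterexample and a short proof for a new controller}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} This paper revisits a theorem of He and Geng, which asserts that a certain controller makes a second order nonholonomic robot track an arbitrary leader from any initial state. The theorem is false as stated: for every choice of positive gains, we give explicit closed-loop solutions with a constant nonzero heading error. We prove its conclusion for a different controller, which uses the same measurements and a clock. For every initial state and every measurable, locally bounded reference input, the configuration and velocity errors vanish from a prescribed time on, and the follower's input is bounded up to that time. No excitation condition is needed. The proof consists of one change of variables and one elementary lemma. Consensus tracking on a directed acyclic graph with one root follows, as does tracking of constant formations compatible with the leader's motion.

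\medskip
\noindent\textbf{Keywords:} nonholonomic mobile robot; trajectory tracking; prescribed-time control

\section{Introduction}

A wheeled robot cannot move sideways, so most tracking controllers rely on the motion of the reference to remove the lateral error. The classical designs \cite{Kanayama,Jiang} accordingly require a reference that keeps moving. Assumptions of this type are known as persistency of excitation (PE) conditions.

Several works show how much can be expected without them. By \cite{Brockett}, no continuous time-invariant feedback asymptotically stabilizes a reference at rest. In \cite{Lizarraga}, Liz\'arraga found an obstruction to stabilizing all feasible references with one continuous feedback, even a time-varying one. In \cite{Dixon1,Dixon2}, Dixon et al.\ transformed the error dynamics into a perturbed nonholonomic integrator and controlled it with an oscillator of prescribed amplitude. This gives convergence to a small neighborhood of zero, and exponential convergence under PE. In \cite{Morin}, Morin and Samson obtained practical stabilization of arbitrary references by means of transverse functions. For a fixed target, stabilization in small or prescribed time was studied in \cite{Andrea,Zhang}.

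He and Geng \cite[Theorem 1]{He} state a much stronger result, namely that their controller, recalled in (\ref{old}) below, achieves global asymptotic tracking for every reference. That statement cannot be proved, because the controller fails. What we prove is the same tracking property with the controller replaced. Our results are the following.

\begin{itemize}
\item An explicit controller achieves exact tracking at a prescribed time, from any initial state and for any measurable, locally bounded reference input (Theorem \ref{th_single}). If its parameters are instead chosen from the initial error, then small initial errors also stay small (Proposition \ref{pr_stable}).
\item The controller extends to consensus tracking on a directed acyclic graph with one root, and to constant formations compatible with the leader's motion (Theorems \ref{th_cons} and \ref{th_form}).
\item The controller of \cite{He} fails for all positive gains, even for a smooth, bounded, persistently exciting reference (Theorem \ref{th_false}). Moreover, a causal controller that works for all smooth references cannot always avoid reaching zero error in finite time (Proposition \ref{pr_nec}).
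\end{itemize}

The closest earlier designs are \cite{Dixon1,Dixon2,Morin}. Our change of variables is that of \cite{Dixon1,Dixon2}, up to conventions. The idea of prescribing the amplitude of two coordinates, while their phase steers the third, comes from those papers and from \cite{Morin}. Gains that become singular at a terminal time are taken from prescribed-time control \cite{Song}. The step added here is Lemma \ref{le_key}, which shows that the amplitude can be closed like $(T-t)^2$ with bounded acceleration, whatever the leader does. It leaves no need for an auxiliary system, a Lyapunov function or any quoted stabilization theorem. We know of no earlier valid proof of tracking in this generality.

Section 2 formulates the problem. Section 3 designs the controller and proves the tracking theorems. Section 4 contains the counterexamples, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

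For $\bm a,\bm b\in\mathbb R^2$ we write $\bm a\times\bm b=a_1b_2-a_2b_1$ and $\bm a^\perp=(-a_2,a_1)$. The function $\sinc\theta=(\sin\theta)/\theta$, with $\sinc0=1$, is smooth and bounded by $1$. Differential equations are understood to hold almost everywhere, for locally absolutely continuous functions.

\subsection{Dynamics of the system}

The configuration $g_j\in\mathrm{SE}(2)$ of robot $j$ is given by a position $p_j\in\mathbb C$ and a heading $\theta_j$, which is followed continuously in $\mathbb R$. The body velocity is $\xi_j=(\omega_j,v_j,0)$. In these coordinates the model of \cite{He} is
\begin{equation}\label{sys}
\dot p_j=v_je^{\ii\theta_j},\qquad \dot\theta_j=\omega_j,\qquad \dot\omega_j=u_{\theta j},\qquad \dot v_j=u_{xj}.
\end{equation}
An input $u_j=(u_{\theta j},u_{xj})$ is \emph{admissible} if it is measurable and bounded on bounded time intervals. It may jump, vanish, or grow at any rate as $t\to\infty$.

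Robot $0$ is the leader and robot $1$ is the follower. The relative configuration $g_{01}=g_0^{-1}g_1$ is described by
\[
\theta=\theta_1-\theta_0,\qquad r=r_x+\ii r_y=e^{-\ii\theta_0}(p_1-p_0).
\]
As in \cite{Kanayama}, we also use the position error in the follower's frame, $X+\ii Y=e^{-\ii\theta_1}(p_1-p_0)$. Differentiation gives
\begin{equation}\label{err}
\dot X=\omega_1Y+v_1-v_0\cos\theta,\qquad \dot Y=-\omega_1X+v_0\sin\theta .
\end{equation}
The relative velocity $\xi_{01}=\xi_1-\mathrm{Ad}_{g_{01}^{-1}}\xi_0$ is the body velocity of $g_{01}$. Its components are
\begin{equation}\label{relvel}
(\omega_{01},v_{x01},v_{y01})=(\dot\theta,\ \dot X-\dot\theta Y,\ v_0\sin\theta-\omega_0X).
\end{equation}

\subsection{Problem formulation}

The problem posed in \cite[Section 2.4]{He} is to design $u_1$ so that
\begin{equation}\label{goal}
\lim_{t\to\infty}g_{01}(t)=I,\qquad \lim_{t\to\infty}\xi_{01}(t)=0 .
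\end{equation}
The follower knows the current relative configuration, both current velocities and the current value of $u_0$. It knows nothing about the future of $u_0$.

Theorem 1 of \cite{He} asserts (\ref{goal}), for all initial states and all references, under the law
\begin{equation}\label{old}
\begin{aligned}
u_{\theta1}&=-k_e(\theta-\tilde\theta)-k_p(\theta+k\beta)-k_d\omega_{01}+u_{\theta0},\\
u_{x1}&=-k_pq_x-k_dv_{x01}+u_{x0}\cos\theta-u_{\theta0}Y .
\end{aligned}
\end{equation}
Here $q_x+\ii q_y=\kappa e^{-\ii\theta/2}r$, with $\kappa=1/\sinc(\theta/2)$, is the translational part of $\log g_{01}$, and
\[
\beta=-\arctan\frac{q_y}{q_x},\qquad \tilde\theta=\arctan\frac{\omega_0r_x}{v_0-\omega_0r_y}.
\]
We return to (\ref{old}) in Section 4. It plays no part in Section 3.

\section{Control Strategy Design}

\subsection{Single Follower Tracking}

Define
\[
\bm w=(X,\theta),\qquad z=-2Y-X\theta,\qquad \bm c=2(v_0\sinc\theta,\ \omega_0).
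\]
For a given state of the leader, (\ref{err}) shows that $(\bm w,\dot{\bm w},z)\in\mathbb R^5$ are smooth global coordinates for $(p_1,\theta_1,\omega_1,v_1)$. They vanish exactly when the two states coincide. Introduce a new input $\bm\nu=(\nu_1,\nu_2)$ by
\begin{equation}\label{input}
\begin{aligned}
u_{\theta1}&=\nu_2+u_{\theta0},\\
u_{x1}&=\nu_1+u_{x0}\cos\theta-v_0\dot\theta\sin\theta-u_{\theta1}Y-\omega_1\dot Y .
\end{aligned}
\end{equation}
By (\ref{err}) and $\omega_1=\omega_0+\dot\theta$, we have $\dot z=X\dot\theta-\theta\dot X+2\omega_0X-2v_0\sin\theta$. Hence the error dynamics become
\begin{equation}\label{normal}
\ddot{\bm w}=\bm\nu,\qquad \dot z=\bm w\times(\dot{\bm w}+\bm c).
\end{equation}
The derivatives $\dot Y$, $\dot{\bm w}$, $\dot z$ and $\dot{\bm c}$ are explicit functions of the measured signals, so the controller may use them.

Where $\bm w\neq0$, put $\rho=|\bm w|$, $\bm n=\bm w/\rho$ and $h=\bm n\times\dot{\bm w}$. Then $\dot{\bm n}=(h/\rho)\bm n^\perp$, and
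\begin{equation}\label{polar}
\dot{\bm w}=\dot\rho\,\bm n+h\,\bm n^\perp,\qquad
\bm\nu=\Big(\ddot\rho-\frac{h^2}{\rho}\Big)\bm n+\Big(\dot h+\frac{\dot\rho h}{\rho}\Big)\bm n^\perp .
\end{equation}
Moreover $\ddot z=\dot{\bm w}\times\bm c+\rho\,\bm n\times(\bm\nu+\dot{\bm c})$. Thus the two components of $\bm\nu$ assign $\ddot\rho$ and $\ddot z$ freely. We first make sure that $\bm w\ne0$, and then send $\rho$ and $z$ to zero together.

Choose $0<t_0<T$ and any $\bm b\in\mathbb R^2$ such that
\begin{equation}\label{kick}
\bm w(0)+t_0\dot{\bm w}(0)+\tfrac12t_0^2\,\bm b\neq0 .
\end{equation}
This excludes just one value of $\bm b$. With $\tau=T-t$, the controller is
\begin{equation}\label{law}
\bm\nu=\begin{cases}
\bm b, & 0\le t<t_0,\\[3pt]
\Big(P-\dfrac{h^2}{\rho}\Big)\bm n+\Big(\dfrac{Q-\dot{\bm w}\times\bm c}{\rho}-\bm n\times\dot{\bm c}\Big)\bm n^\perp, & t_0\le t<T,\\[6pt]
0, & t\ge T,
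\end{cases}
\end{equation}
where
\[
P=\frac{\dot\rho^2}{\rho}-\frac{2\rho}{\tau^2},\qquad Q=-\frac{10\dot z}{\tau}-\frac{30z}{\tau^2}.
\]
The middle line gives $\ddot\rho=P$ and $\ddot z=Q$. These equations say that $\log(\rho/\tau^2)$ and $z/\tau^5$ are affine in time, that is,
\begin{equation}\label{explicit}
\rho=\tau^2e^{A+B\tau},\qquad z=\tau^5(C+D\tau)
\end{equation}
for constants $A,B,C,D$. It remains to show that the tangential velocity $h$ tends to zero and that $\bm\nu$ is bounded. The following lemma gives both.

\begin{lemma}\label{le_key}
Let $\rho$ be continuous on $[t_0,T)$, with $\rho/\tau^2$ between two positive constants. Suppose that on this interval
\begin{equation}\label{hm}
\dot h=\frac{hm}{\rho}+f_1,\qquad \dot m=-\frac{h^2}{\rho}+f_2,\qquad |(f_1,f_2)|\le L
\end{equation}
for a constant $L$. Then $h^2/\rho$ and $hm/\rho$ are bounded.
\end{lemma}

\begin{proof}
Let $S=\sqrt{h^2+m^2}$. Since $h\dot h+m\dot m=hf_1+mf_2$, the function $S$ is $L$-Lipschitz and has a limit $S_*$ as $t\to T$. If $S_*=0$, then $S\le L\tau$ and the claim follows.

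Suppose that $S_*>0$. The function $m-Lt$ is bounded and nonincreasing, so $m$ has a limit, and integration of its equation gives $\int_{t_0}^Th^2/\rho\,dt<\infty$. The function $h^2=S^2-m^2$ also has a limit, which must be zero because $\int_{t_0}^Tdt/\rho=\infty$. Thus $|m|\to S_*$. Choose $\lambda>0$ and $t_1<T$ so that on $[t_1,T)$ the sign of $m$ is constant, $|m|\tau^2/\rho\ge2\lambda$ and $2\tau\le\lambda$.

Put $H=|h|-K\tau^2$, where $K>L/\lambda$ is so large that $H(t_1)\le0$. On any subinterval of $[t_1,T)$ where $H>0$,
\[
\dot H=\frac{|h|m}{\rho}+\big(f_1\operatorname{sgn}h+2K\tau\big).
\]
The first term has modulus at least $2\lambda K$, and the bracket has modulus at most $L+\lambda K<2\lambda K$. So $H$ is strictly monotone there. But $H(t_1)\le0$ and $H\to0$ as $t\to T$, so $H$ would tend to zero at both ends of a maximal such interval. No such interval can therefore exist. Hence $|h|\le K\tau^2$ on $[t_1,T)$, which proves the claim because $S$ is bounded.
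\end{proof}

\begin{theorem}[Single Follower Tracking]\label{th_single}
Consider two robots (\ref{sys}) with any initial states, and let $u_0$ be any admissible input. Let $0<t_0<T$, and let $\bm b$ satisfy (\ref{kick}). Under the controller (\ref{input}), (\ref{law}), the closed loop has a unique solution on $[0,\infty)$, the input $u_1$ is admissible, and
\[
g_{01}(t)=I,\qquad \xi_{01}(t)=0,\qquad u_1(t)=u_0(t)\qquad\text{for all }t\ge T .
\]
In particular, (\ref{goal}) holds.
\end{theorem}

\begin{proof}
On $[0,t_0]$, system (\ref{normal}) is solved by integration, and $\bm w(t_0)\ne0$ by (\ref{kick}). For $t_0\le t<T$ and $\bm w\ne0$, the closed loop is locally Lipschitz in the state, and measurable and locally bounded in time. It thus has a unique maximal solution, which satisfies (\ref{explicit}).

Put $d=\dot z/\rho$. By (\ref{explicit}), $d$ is $\tau^2$ times a smooth function of $\tau\in\mathbb R$, so $d$, $\dot d$ and $d/\rho$ are bounded. The second equation of (\ref{normal}) reads
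\begin{equation}\label{h}
h=d-\bm n\times\bm c .
\end{equation}
The leader's velocity and input are bounded on $[0,T]$. Consequently $\bm c$, $h$, $\dot{\bm w}$ and $\dot{\bm c}$ are bounded, in that order. The state is therefore bounded, and $\rho$ cannot approach zero before $T$. So the solution exists on all of $[t_0,T)$.

Let $m=\bm n\cdot\bm c$. Differentiating (\ref{h}) and $m$, with $\dot{\bm n}=(h/\rho)\bm n^\perp$, we obtain
\begin{equation}\label{hm2}
\dot h=\frac{hm}{\rho}+\big(\dot d-\bm n\times\dot{\bm c}\big),\qquad
\dot m=-\frac{h^2}{\rho}+\Big(\frac{hd}{\rho}+\bm n\cdot\dot{\bm c}\Big).
\end{equation}
Both brackets are bounded. By Lemma \ref{le_key}, $h=O(\tau)$ and $\dot h=O(1)$. Also $\dot\rho=O(\tau)$ and $\ddot\rho=O(1)$ by (\ref{explicit}). It follows from (\ref{polar}) and (\ref{explicit}) that $\bm\nu$ is bounded and that $(\bm w,\dot{\bm w},z)\to0$ as $t\to T$.

For $t\ge T$ we have $\bm\nu=0$, so by (\ref{normal}) the state stays at zero. Finally, (\ref{input}) shows that $u_1$ is bounded on $[0,T]$ and equals $u_0$ afterwards.
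\end{proof}

This completes the solution of the tracking problem. Requirement (\ref{goal}) asks only for convergence, but a suitable choice of parameters also gives stability with respect to the initial error. Take $\theta(0)\in[-\pi,\pi]$ and let $E=|\bm w|+|\dot{\bm w}|+|z|$. By (\ref{relvel}), $E(0)$ is small when $(g_{01},\xi_{01})$ starts near $(I,0)$. Conversely, on $[0,1]$ the pair is near $(I,0)$ whenever $E$ is small.

\begin{proposition}\label{pr_stable}
Let $u_0$ be admissible and put $E_0=E(0)$. If $E_0=0$, use $\bm\nu\equiv0$. Otherwise use (\ref{law}) with
\[
t_0=\varepsilon:=4\big(E_0+E_0^{1/4}\big),\qquad T=2\varepsilon,
\]
and with a unit vector $\bm b$ such that $\bm c(0)=-|\bm c(0)|\,\bm b$. Then (\ref{goal}) holds from every initial state, and $\sup_{t\ge0}E(t)=O(E_0^{1/8})$ as $E_0\to0$. The constant depends only on bounds for $\xi_0$ and $u_0$ on $[0,1]$.
\end{proposition}

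\begin{proof}
If $E_0=0$, then $E\equiv0$. Otherwise (\ref{kick}) holds, because $E_0+\varepsilon E_0\le\varepsilon^2/16+\varepsilon^2/4<\varepsilon^2/2$, and Theorem \ref{th_single} applies.

Now let $\varepsilon$ be small, and note that $E_0\le\varepsilon^4$. On $[0,\varepsilon]$ we have $\bm w=t^2\bm b/2+O(\varepsilon^4)$, $\dot{\bm w}=O(\varepsilon)$ and $\bm c=\bm c(0)+O(\varepsilon)$. Since $\bm b\times\bm c(0)=0$, this gives $\dot z=O(\varepsilon^3)$ and $z=O(\varepsilon^4)$. At $t=\varepsilon$ we also have $\bm n=\bm b+O(\varepsilon^2)$, and hence $m+|\bm c|=O(\varepsilon)$.

On $[\varepsilon,2\varepsilon)$ put $\sigma=\tau/\varepsilon$. Matching values and derivatives at $\sigma=1$, we can write (\ref{explicit}) as
\[
\rho=\varepsilon^2\sigma^2e^{A'+B'\sigma},\qquad z=\varepsilon^4\sigma^5(C'+D'\sigma),\qquad A',B',C',D'=O(1).
\]
Thus $\rho$, $\dot\rho$, $z$ and $d$ are $O(\varepsilon)$, and $d^2/\rho=O(1)$. By (\ref{h}), $\dot{\bm w}$ and $\dot{\bm c}$ are $O(1)$. By (\ref{hm2}), $\dot m\le d^2/(4\rho)+|\dot{\bm c}|=O(1)$. So the nonnegative quantity $m+|\bm c|$ remains $O(\varepsilon)$, and
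\[
(h-d)^2=(|\bm c|-m)(|\bm c|+m)=O(\varepsilon).
\]
Therefore $E=O(\varepsilon^{1/2})$ before time $T$, and $E=0$ afterwards.
\end{proof}

\subsection{Consensus Tracking}

Consider robots $0,\dots,N$ on a directed acyclic graph whose only root is the leader. Each follower selects one of its parents. This produces a tree rooted at $0$, of depth at most $N$.

\begin{theorem}[Consensus Tracking]\label{th_cons}
Let $u_0$ be admissible and $T>0$. If each follower applies the controller of Theorem \ref{th_single} to its selected parent, then, from any initial states, $g_j(t)=g_0(t)$ and $\xi_j(t)=\xi_0(t)$ for all $j$ and all $t\ge T$.
\end{theorem}

\begin{proof}
By Theorem \ref{th_single}, a follower whose parent has an admissible input has an admissible input itself, and agrees with that parent from time $T$ on. Induction on the depth gives the result.
\end{proof}

\subsection{Formation Tracking}

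Let the desired relative configurations $\bar g_{0j}$ be constant, with angles $\bar\theta_j$ and positions $(\bar x_j,\bar y_j)$, and let $\bar g_{00}=I$. The curve $g_0\bar g_{0j}$ has zero lateral velocity exactly when
\begin{equation}\label{compat}
(v_0-\omega_0\bar y_j)\sin\bar\theta_j=\omega_0\bar x_j\cos\bar\theta_j .
\end{equation}
This relation, which is also imposed in \cite[Section 3.3]{He}, is thus necessary while the formation is held exactly.

\begin{theorem}[Formation Tracking]\label{th_form}
Consider the same graph. Let $u_0$ be admissible, let $T>0$, and let the constant elements $\bar g_{0j}$ satisfy (\ref{compat}) at all times. Suppose that a follower $j$ of depth $\ell$, with selected parent $i$, applies zero input until time $(\ell-1)T/N$. It then starts the controller of Theorem \ref{th_single}, with horizon $T/N$ and reference $g_i\bar g_{0i}^{-1}\bar g_{0j}$. Then, from any initial states, $g_j=g_0\bar g_{0j}$ and $\xi_j=\mathrm{Ad}_{\bar g_{0j}^{-1}}\xi_0$ for all $j$ and all $t\ge T$.
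\end{theorem}

\begin{proof}
By induction on $\ell$, the reference equals $g_0\bar g_{0j}$ from time $(\ell-1)T/N$ on. By (\ref{compat}) it is then a trajectory of (\ref{sys}). Its input is a constant linear image of $u_0$, and so is admissible. Theorem \ref{th_single} gives $g_j=g_0\bar g_{0j}$, with equal velocities, from time $\ell T/N$ on.
\end{proof}

\section{Counterexamples}

We now show that the law (\ref{old}) had to be replaced. In the solutions below, the two robots move on logarithmic spirals with a common center.

\begin{theorem}\label{th_false}
Let $k_e,k_p,k_d,k>0$. The closed loop (\ref{sys}), (\ref{old}) has two smooth solutions on $[0,\infty)$, each for a suitable leader, along which no denominator in (\ref{old}) vanishes, the heading error is a constant $\theta\in(0,\pi/2)$, and $|p_1-p_0|=e^{\mu t}$. For the first solution, $\mu>0$. For the second, $\mu<0$, the leader's velocity and input are bounded, and $\omega_0$ is a nonzero constant. Both violate (\ref{goal}).
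\end{theorem}

\begin{proof}
\emph{1) Choice of angles.} Given $\theta$ and $\delta$, put
\[
\chi=\theta-\delta,\quad \varphi=\frac{\theta+k_e\delta/k_p}{k},\quad \gamma=\varphi+\frac\theta2,\quad \psi=\varphi-\frac\theta2,\quad
\Gamma=\frac{\sin^2\psi\,\sin\chi}{\sin\delta\,\cos\gamma}.
\]
We claim that one can arrange $0<\delta<\theta<\pi/2$, $\gamma<\pi/2$ and $\Gamma>1$.

If $k\ne2$, fix $\theta\in(0,\pi/2)$ with $\theta/k+\theta/2<\pi/2$ and let $\delta\downarrow0$. Then $\psi$ tends to $\theta/k-\theta/2$, whose sine is nonzero, so $\Gamma\to\infty$. If $k=2$, then $\psi=k_e\delta/(2k_p)$. Fix $\delta>0$ with $\psi+\delta<\pi/2$ and let $\theta\uparrow\pi/2-\psi$. Then $\gamma\uparrow\pi/2$, and again $\Gamma\to\infty$. This proves the claim. Note that $\chi,\varphi,\gamma\in(0,\pi/2)$.

\emph{2) The motion.} The equation
\begin{equation}\label{quad}
(\Gamma-\cos\psi)\mu^2-k_d\mu\cos\psi-k_p\kappa\cos\varphi=0
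\end{equation}
has a positive leading coefficient and a negative constant term. It therefore has one positive and one negative root. For either root, set
\[
\Lambda=\frac{\mu\sin\psi}{\sin\delta},\quad \omega=\frac{\Lambda\sin\chi}{\cos\gamma},\quad
V_0=\Lambda\cos\chi+\omega\sin\gamma,\quad V_1=\Lambda\cos\delta+\mu\cos\psi .
\]
Then $\Lambda\neq0$, $\omega\ne0$, and
\begin{equation}\label{ident}
V_0+\ii\omega e^{\ii\gamma}=\Lambda e^{\ii\chi}=V_1e^{\ii\theta}-\mu e^{\ii\gamma}.
\end{equation}
(The second equality is $\Lambda e^{-\ii\delta}=V_1-\mu e^{\ii\psi}$ multiplied by $e^{\ii\theta}$.) Define
\[
\theta_0=\omega t,\qquad \theta_1=\omega t+\theta,\qquad p_j=\frac{V_je^{\mu t}e^{\ii\theta_j}}{\mu+\ii\omega}\quad(j=0,1).
\]
These functions solve (\ref{sys}) with $\omega_j=\omega$, $v_j=V_je^{\mu t}$, $u_{\theta j}=0$ and $u_{xj}=\mu V_je^{\mu t}$. By (\ref{ident}), $r=e^{\mu t}e^{\ii\gamma}$.

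\emph{3) Verification of (\ref{old}).} We have
\[
q_x+\ii q_y=\kappa e^{\mu t}e^{\ii\varphi},\qquad (v_0-\omega_0r_y)+\ii\omega_0r_x=\Lambda e^{\mu t}e^{\ii\chi}.
\]
So both denominators are nonzero, $\beta=-\varphi$ and $\tilde\theta=\chi$. The first line of (\ref{old}) reads $0=-k_e\delta-k_p(\theta-k\varphi)$, which is the definition of $\varphi$.

Next, $X=e^{\mu t}\cos\psi$, so $v_{x01}=\mu e^{\mu t}\cos\psi$ by (\ref{relvel}). The second line of (\ref{old}) thus reads
\[
\mu(V_1-V_0\cos\theta)=-k_p\kappa\cos\varphi-k_d\mu\cos\psi .
\]
Multiplying (\ref{ident}) by $e^{-\ii\theta}$ and taking real parts gives $V_1-V_0\cos\theta=\mu\cos\psi-\omega\sin\psi=\mu(\cos\psi-\Gamma)$. Hence the second line is exactly (\ref{quad}).
\end{proof}

\begin{example}
Let $(k_e,k_p,k_d,k)=(11,1,2,4)$, $\theta=\pi/4$ and $\delta=\pi/12$. Then $\chi=\psi=\pi/6$, $\varphi=7\pi/24$, $\gamma=5\pi/12$ and $\Gamma=1+\sqrt3/2$. Equation (\ref{quad}) becomes $\mu^2-\sqrt3\mu=\kappa\cos\varphi\approx0.6247$, with roots $\mu\approx2.04$ and $\mu\approx-0.31$. In both cases the headings differ by $45^\circ$ forever.

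The final formula of \cite{He} omits a Lie bracket that appears in its derivation, but this is not the cause of the failure. Restoring the bracket adds $-\omega_1v_{y01}=-\Gamma\mu^2e^{\mu t}$ to $u_{x1}$, which deletes $\Gamma$ from (\ref{quad}). For the present data the roots are still real, $\mu\approx-0.47$ and $\mu\approx-1.53$, and the heading error is again constant.
\end{example}

\begin{remark}
Theorems 2 and 3 of \cite{He} contain its Theorem 1 as the case of one follower with zero offset, so they fail as well. One gap in the argument of \cite{He} is the assignment of a velocity to the auxiliary configuration, which is already a function of the state. The assignment makes the velocity of the auxiliary error $g_e$ zero, and this would keep $g_e$ constant rather than bring it to $I$. In the solutions above, $g_e$ is the constant rotation through $\delta$.
\end{remark}

The last result explains why a finite-time design is natural here. Call a controller \emph{causal} if the follower's motion on $[0,t]$ is determined by the initial states and by $u_0$ on $[0,t]$.

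\begin{proposition}\label{pr_nec}
Fix the initial states. If a causal controller achieves (\ref{goal}) for every smooth $u_0$, bounded or not, then for some smooth $u_0$ it gives $g_{01}(t)=I$ for all large $t$.
\end{proposition}

\begin{proof}
Suppose not. Then for every smooth $u_0$ the vector $\bm a=(\sin\theta,-X)$ is nonzero at arbitrarily large times. Indeed, if it vanished on a half-line, then by (\ref{err}) $g_{01}$ would be constant there, and so equal to its limit $I$.

Take any smooth $u_0$ and a time $t_1$ with $\bm a_1:=\bm a(t_1)\ne0$. Since $\xi_{01}$ is the body velocity of $g_{01}$, there is $\eta\in(0,1)$, depending only on $g_{01}(t_1)$, such that the bound $|\xi_{01}|\le1$ on $[t_1,t_1+\eta]$ forces $\bm a(t_1+\eta)\cdot\bm a_1\ge|\bm a_1|^2/2$. Add to $u_0$ a smooth bump supported in $(t_1,t_1+\eta)$ which makes $(v_0,\omega_0)=4\bm a_1/|\bm a_1|^2$ at time $t_1+\eta$. By (\ref{relvel}), $v_{y01}=(v_0,\omega_0)\cdot\bm a$. Hence $|\xi_{01}|>1$ somewhere in $[t_1,t_1+\eta]$.

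Repeat this for the modified input at a time $t_2>t_1+1$, and so on. The resulting input is smooth, and by causality it gives $|\xi_{01}|>1$ at arbitrarily large times. This contradicts (\ref{goal}).
\end{proof}

In particular, no locally Lipschitz feedback that returns $u_1=u_0$ at zero error can solve the problem for all smooth references. By uniqueness of solutions, such a feedback never brings a nonzero error to zero in finite time.

\section{Conclusion}

The main theorem of \cite{He} is false for its own controller. Its conclusion holds, with convergence in finite time, for the controller (\ref{input}), (\ref{law}), for all initial states and all admissible reference inputs. The proof rests on the normal form (\ref{normal}) and Lemma \ref{le_key}.

Unlike (\ref{old}), the new controller uses a clock and a vector chosen from the initial error. Its gains are unbounded near $T$, although its output is bounded there, so it is not a continuous feedback of the kind considered in \cite{Lizarraga}. We make no claim about measurement noise, model errors or input saturation, which remain to be studied.

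\end{document}
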